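# Minimax wavelet regression under α-mixing dependence and finite variance: the role of the joint densities of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a bounded regression function on $[0,1]^d$ from $n$ observations of a stationary α-mixing process with uniform design. The noise is conditionally centered with bounded conditional variance, and need not be independent of the design. Any $k$ design points have a bounded joint density. For every $k\ge1$ and a range of mixing rates containing all polynomial and exponential ones, we find the exact order of the minimax mean integrated squared error over Besov balls $B^s_{p,r}$ with $p\ge2$ or $s>d/p$. It depends on $k$. Under exponential mixing, it is $(\ln n/n)^{2s/(2s+d)}$ if $s\ge(k-1)d/2$, and $n^{-2s/(2s+d)}$ otherwise. Under polynomial mixing, the exponent can improve strictly with every increase of $k\ge2$. One wavelet estimator without tuning constants attains these rates under exponential or sufficiently fast polynomial α-mixing, and under any polynomial β-mixing.

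**Keywords:** nonparametric regression; α-mixing dependence; minimax lower bounds; joint densities; wavelet methods

**Classification:** 62G08, 62G20

## 1. Introduction

Let $(Y_t,X_t)_{t\in\mathbb Z}$ be a strictly stationary process such that $X_1$ is uniform on $[0,1]^d$ and

$$Y_t=f(X_t)+\xi_t,\qquad \mathbf E(\xi_t\mid X_t)=0.\tag{1.1}$$

We observe $(Y_1,X_1),\dots,(Y_n,X_n)$ and judge an estimator $\hat f$ by its mean integrated squared error (MISE), $\mathbf R(\hat f,f)=\mathbf E\|\hat f-f\|_2^2$. Our setting is the following:

- **(i)** the process is α-mixing;
- **(ii)** the noise is only known to have a bounded conditional variance;
- **(iii)** any $k$ design points have a bounded joint density, which is no restriction when $k=1$.

Our question comes from Chesneau [5]. Under exponential α-mixing, he obtains the adaptive rate $(\ln n/n)^{2s/(2s+d)}$ for sub-Gaussian noise and $k=2$, and $((\ln n)^2/n)^{2s/(2s+d)}$ for finite-variance noise and $k=1$. He leaves open the lower bound and the case of slower mixing. Since two assumptions change between his theorems, one may also ask what (iii) is worth on its own.

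In [5] the noise is independent of the design. The proof of the second result uses this only through the first two conditional moments (Remark 4.1 and Lemma 5.1 there), so it remains valid for (1.1) under (ii). We study this larger class. Our upper bounds cover independent noise, but our lower bound is not claimed for that submodel.

Let us review some related work. In density estimation, Viennet [19] and Rio [17, Chapter 1] showed that summable β- or α-mixing coefficients give the i.i.d. order of the MISE with no condition on joint densities. This suggests that (iii) is only a convenience. Adaptive regression under β-mixing is treated in [1] and [2], and slow β-mixing in [8]. Minimax rates for dependent errors independent of the design are found in [20]. Under α-mixing, bounded pair densities are combined with conditional cross-moment bounds in [12], and with Gaussian noise in [3]. Median-of-means estimators for mixing data are studied in [14] and [15]; the latter includes heavy-tailed regression under α-mixing. To our knowledge, no earlier result shows that the minimax MISE depends on the order $k$ in (iii).

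We prove that, if the mixing coefficients are bounded by a regularly decreasing sequence $(\bar\alpha_m)$, the minimax MISE over the Besov balls considered in [5] has the order

$$\rho_n=n^{-2s/(2s+d)}+\min_{1\le m\le n}\Big\{\bar\alpha_m+\Big(\frac mn\Big)^{\nu/(1+\nu)}\Big\},\qquad \nu=\max\Big(\frac{2s}d,\,k-1\Big).\tag{1.2}$$

Thus, under (ii) and exponential mixing, exactly one of the two logarithms in $(\ln n)^2/n$ can be removed. Bounded pair densities remove the other if and only if $s<d/2$, bounded densities of triples if and only if $s<d$, and so on. Under polynomial mixing the gains are powers of $n$.

The lower bound uses rare bursts during which the design stays in one small cube and the response is large. The upper bound uses a dimension-free first-moment inequality for α-mixing vectors, valid even when the mixing coefficients are not summable.

Section 2 lists the assumptions and Section 3 recalls the wavelet tools. The estimators and results are in Section 4, and the proofs in Section 5.

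## 2. Assumptions

Fix $\sigma>0$, $K>0$, $L>1$ and an integer $k\ge1$.

**Assumption on the noise.**

**A1.** $\mathbf E(\xi_1^2\mid X_1)\le\sigma^2$ almost surely.

**Mixing assumption.** Let $\alpha_m$ be the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over events $A$ determined by $(Y_t,X_t)_{t\le0}$ and $B$ determined by $(Y_t,X_t)_{t\ge m}$. Let $\beta_m\ge\alpha_m$ be the total variation distance between the joint law of these two sequences and the product of their laws.

Fix a positive nonincreasing sequence $(\bar\alpha_m)_{m\ge1}$ such that, for some $a>0$ and $C_0\ge1$,

$$\bar\alpha_l\le C_0(m/l)^a\,\bar\alpha_m\qquad(l\ge m\ge1).\tag{2.1}$$

**A2.** $\alpha_m\le\bar\alpha_m$ for all $m\ge1$.

**Remark 2.1.** The sequence $\gamma m^{-a}$ satisfies (2.1). The sequence $\gamma e^{-\gamma' m}$ used in [5] satisfies it for every $a>0$.

**Boundedness assumptions.**

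**A3.** $\|f\|_\infty\le K$.

**A4($k$).** For all distinct $t_1,\dots,t_k$, the vector $(X_{t_1},\dots,X_{t_k})$ has a density bounded by $L$.

Assumption A4(1) always holds, A4(2) is assumption H5 of [5], and A4($k+1$) implies A4($k$).

## 3. Preliminaries on wavelets

**3.1 The basis.** We use the tensor-product Daubechies basis on $[0,1]^d$ with boundary correction [6] and coarsest level $\tau$. Put $D_j=2^{jd}$. For $j\ge\tau$, let $\Phi_j$ be the set of the $D_j$ scaling functions of level $j$, and $\Psi_j$ the set of the $(2^d-1)D_j$ wavelets. We need three standard properties.

- For $J\ge\tau$, the family $\Phi_J\cup\bigcup_{j\ge J}\Psi_j$ is an orthonormal basis of $\mathbb L_2([0,1]^d)$. The families $\Phi_j\cup\Psi_j$ and $\Phi_{j+1}$ have the same span.
- Each $g\in\Phi_j\cup\Psi_j$ vanishes outside a box $Q_g$, and
$$|Q_g|\le C/D_j,\qquad\|g\|_\infty\le C\sqrt{D_j},\qquad\sum_{g\in\Phi_j\cup\Psi_j}\mathbf 1_{Q_g}\le C.\tag{3.1}$$
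- For some fixed $j_*\ge\tau$, the interior of each dyadic cube of side $2^{-j}$ contains the support of an element of $\Psi_{j+j_*}$.

**3.2 Besov balls.** Write $\theta(g)=\langle f,g\rangle$. For $M,s>0$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ is defined by

$$\big\|(\theta(g))_{g\in\Phi_\tau}\big\|_{\ell_p}+\Big\|\Big(D_j^{s/d+1/2-1/p}\big\|(\theta(g))_{g\in\Psi_j}\big\|_{\ell_p}\Big)_{j\ge\tau}\Big\|_{\ell_r}\le M.$$

This is the usual Besov ball when the wavelets are regular enough. As in [5], we suppose throughout that

$$p\ge2,\qquad\text{or}\qquad 1\le p<2\ \text{ and }\ s>d/p.\tag{3.2}$$

## 4. Wavelet estimators and results

**4.1 The lower bound.** Let $\mathcal P_k$ be the set of laws of processes (1.1) satisfying A1, A2, A3, A4($k$) and $f\in B^s_{p,r}(M)$. Let $\mathcal P_k^\beta$ be the subset on which also $\beta_m\le\bar\alpha_m$ for all $m$. Constants $c,C>0$ may depend on the basis and on the parameters of these classes, but not on $n$ or on the law.

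**Theorem 4.1.** *Suppose (2.1) and (3.2), and let $\rho_n$ be given by (1.2). For $n$ large enough,*

$$\inf_{\hat f}\ \sup_{\mathcal P_k^\beta}\mathbf R(\hat f,f)\ge c\rho_n,$$

*where the infimum is over all estimators. The bound still holds if we require $\mathbf E(\xi_1^2\mid X_1)=\sigma^2$.*

**Remark 4.1.** The exponent $\nu$ arises as follows. Split $[0,1]^d$ into $D$ cubes. Let bursts of length $m$, each confined to one cube, occupy a fraction $u$ of the time, and let $f$ be visible only during bursts.

Assumption A1 permits a signal of size $\sqrt u$, and A2 permits $u\lesssim\bar\alpha_m$. Smoothness requires $uD^{2s/d}\lesssim1$, whereas A4($k$) requires $uD^{k-1}\lesssim1$. If $u\lesssim mD/n$, a fixed proportion of the cubes receives no burst.

**4.2 Wavelet estimator I and result.** Put $N=\lfloor n/36\rfloor$ and consider the separated blocks

$$\mathcal B_v=\{2(v-1)N+1,\dots,(2v-1)N\},\qquad v=1,\dots,18.$$

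For a function $g$, take the median of the nine averages

$$\frac1N\sum_{t\in\mathcal B_v}Y_tg(X_t),\qquad v=1,\dots,9,$$

and project it on $[-\|g\|_1\ln n,\ \|g\|_1\ln n]$. Call the result $\hat\theta(g)$. For $J\ge\tau$, set

$$\hat f_J=\sum_{g\in\Phi_J}\hat\theta(g)g+\sum_{j=J}^{2J}\ \sum_{g\in\hat G_j}\hat\theta(g)g,\tag{4.1}$$

where $\hat G_j$ consists of the $S_j=D_J^2/D_j$ elements of $\Psi_j$ with the largest $|\hat\theta(g)|$. Ties are broken in a fixed order.

The median of means goes back to [16]. Keeping a decreasing number of coefficients at each level is the strategy of Birgé and Massart [4].

**Theorem 4.2.** *Suppose (2.1) and (3.2). Let $J$ satisfy $\rho_n^{-d/(2s)}\le D_J<2^d\rho_n^{-d/(2s)}$. For $n$ large enough,*

$$\sup_{\mathcal P_k}\mathbf R(\hat f_J,f)\le C\rho_n.$$

*Hence $\rho_n$ is the minimax rate on both $\mathcal P_k$ and $\mathcal P_k^\beta$.*

**4.3 Wavelet estimator II and result.** We now select $J$ by a minimum distance rule in the manner of Yatracos [21]. Define $\tilde\theta(g)$ like $\hat\theta(g)$, using the blocks $\mathcal B_{10},\dots,\mathcal B_{18}$. For $J,J'$ in $\mathcal J=\{J\ge\tau:D_J\le n\}$, put

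$$g_{J,J'}=\frac{\hat f_J-\hat f_{J'}}{\|\hat f_J-\hat f_{J'}\|_2},\qquad\Delta_J=\max_{J'\in\mathcal J}\big|\langle\hat f_J,g_{J,J'}\rangle-\tilde\theta(g_{J,J'})\big|,$$

with $0/0=0$. Let $\hat J$ be the smallest minimizer of $\Delta_J$, and set $\hat f^*=\hat f_{\hat J}$. This estimator depends only on the data and the basis.

**Theorem 4.3.** *Suppose (2.1) and (3.2). For $n$ large enough:*

- **(i)** $\sup_{\mathcal P_k^\beta}\mathbf R(\hat f^*,f)\le C\rho_n$;
- **(ii)** *if $a\ge9+8s/d$, in particular under exponential α-mixing, then* $\sup_{\mathcal P_k}\mathbf R(\hat f^*,f)\le C\rho_n$.

**Remark 4.2.** Under the assumptions of [5, Theorem 4.2], $\hat f^*$ attains the better rate of [5, Theorem 4.1]. If pair densities are bounded and $s<d/2$, it attains $n^{-2s/(2s+d)}$.

**Conclusion and discussion.** Evaluating (1.2) gives the following minimax rates, with $1/(k-1)=\infty$ when $k=1$.

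| $\bar\alpha_m$ | Zone | Minimax MISE |
|---|---|---|
| $\gamma e^{-\gamma'm}$ | $s<(k-1)d/2$ | $n^{-2s/(2s+d)}$ |
| $\gamma e^{-\gamma'm}$ | $s\ge(k-1)d/2$ | $(\ln n/n)^{2s/(2s+d)}$ |
| $\gamma m^{-a}$ | $\frac d{2s}\ge\frac1a+\frac1{k-1}$ | $n^{-2s/(2s+d)}$ |
| $\gamma m^{-a}$ | $\frac1{k-1}<\frac d{2s}<\frac1a+\frac1{k-1}$ | $n^{-1/(1+1/a+1/(k-1))}$ |
| $\gamma m^{-a}$ | $\frac d{2s}\le\frac1{k-1}$ | $n^{-1/(1+1/a+d/(2s))}$ |

In the fourth row the rate depends on neither $s$ nor $d$, so additional smoothness is of no use within that zone.

Under polynomial mixing with $a\le2s/d$, the rate improves from $k$ to $k+1$ for every $k\ge1+2s/d$. For example, take $d=2$, $s=1$, $p\ge2$ and $a=1$. The rates for $k=1,2,3,4,\dots$ are

$$n^{-1/3},\quad n^{-1/3},\quad n^{-2/5},\quad n^{-3/7},\quad\dots$$

and no finite $k$ gives the i.i.d. rate $n^{-1/2}$.

We leave open the exact adaptive rate under α-mixing when $a<9+8s/d$, and the analogue of (1.2) for other moment conditions.

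## 5. Proofs

**5.1 A general result.** The next theorem transfers a bound from short windows to samples of any length. The cost $B^2u$ is paid once, whatever the number of coordinates.

**Theorem 5.1.** *Let $G$ be a finite set, and let $(Z_t)$ be a strictly stationary $\mathbb R^G$-valued process whose α-mixing coefficients are bounded by a sequence $(\bar\alpha_m)$ as in (2.1). Let $m\ge1$ be an integer, $u\ge\bar\alpha_m$ and $B,V>0$. Suppose that:*

- **(a)** *for all $\lambda_g\ge0$, we have $\mathbf E\big(\sum_g\lambda_g|Z_{1,g}|\big)^2\le B^2\sum_g\lambda_g^2$;*
- **(b)** *for every $l\le16m$, there are events $E_1,\dots,E_l$, each of probability at most $u$, and random variables $R_g\ge0$ such that*
$$\Big|\sum_{t=1}^lZ_{t,g}\Big|\le R_g+\sum_{t=1}^l|Z_{t,g}|\mathbf 1_{E_t}\quad(g\in G),\qquad\sum_g\mathbf ER_g^2\le lV.$$

*Then, for every $N\ge1$,*

$$\sum_{g\in G}\Big(\mathbf E\Big|\frac1N\sum_{t=1}^NZ_{t,g}-\mathbf EZ_{1,g}\Big|\Big)^2\le C\Big(\frac VN+B^2u\Big),$$

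*where $C$ depends only on $a$ and $C_0$.*

**Proof of Theorem 5.1.** We write a Huber-type loss as a squared Hilbert distance, following Schoenberg [18]. We then double the sample length as in Ibragimov's argument for ρ-mixing sequences [13].

*Symmetrization.* Let $(Z_t')$ be an independent copy of $(Z_t)$, and put $T_l=\sum_{t\le l}(Z_t-Z_t')$. The pair process has mixing coefficients at most $2\bar\alpha_l$. Indeed, by Fubini's theorem we may decouple past and future in one copy at a time, at cost $\bar\alpha_l$ each.

Set $\lambda_g=\frac12\mathbf E|T_{N,g}|$ and $\Lambda^2=\sum_g\lambda_g^2$. By Jensen's inequality, the sum to be bounded is at most $4\Lambda^2/N^2$. We discard the coordinates with $\lambda_g=0$.

*The loss.* Define

$$h(x)=\int_0^1\frac{|e^{ixy}-1|^2}{y^2}\,dy=|x|\int_0^{|x|}\frac{2(1-\cos y)}{y^2}\,dy,\qquad H(z)=\sum_g\lambda_g^2\,h(z_g/\lambda_g).$$

Then $h(x)\le\min(x^2,\pi|x|)$, and $h(x)\ge c|x|$ for $|x|\ge1$. Put

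$$\Gamma(z)(g,y)=\lambda_g\big(e^{iyz_g/\lambda_g}-1\big)/y.$$

We view $\Gamma(z)$ as an element of $\mathbb L_2(G\times(0,1);\mathbb C)$, regarded as a real Hilbert space. We have

$$H(z)=\|\Gamma(z)\|^2,\qquad H(z+z')=\|\Gamma(z)-\Gamma(-z')\|^2.\tag{5.1}$$

In particular, $\sqrt H$ is even and subadditive. Write $F(l)=\mathbf EH(T_l)$ and $W=V+B\Lambda\sqrt u$. We claim that

$$F(l)\le ClW\qquad\text{for all }l\ge1.\tag{5.2}$$

*Short sums.* If $|z|\le x+y$ with $x,y\ge0$, then $\min(z^2,\pi\lambda|z|)\le4x^2+2\pi\lambda y$. For $l\le16m$, conditions (a) and (b) and the Cauchy–Schwarz inequality therefore give

$$F(l)\le4\,\mathbf EH\Big(\sum_{t\le l}Z_t\Big)\le16lV+8\pi\sum_{t\le l}\mathbf E\Big(\mathbf 1_{E_t}\sum_g\lambda_g|Z_{t,g}|\Big)\le ClW.$$

*Doubling.* Let

$$\kappa_v=\max\Big\{1,\ \max_{l\le2^vm}\frac{F(l)}{lW}\Big\},$$

so that $\kappa_4\le C$. Take $v\ge4$ and $2^vm<l\le2^{v+1}m$. Write $l=2l_1+l_0$ with integers $l_0,l_1$ such that $\sqrt{lm}\le l_0<\sqrt{lm}+2$. Then

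$$1\le l_0,l_1\le2^vm,\qquad l_0/l\le3\cdot2^{-v/2},\qquad\bar\alpha_{l_0}\le C_02^{-av/2}u.$$

Let $T'$ and $T''$ be the sums of the first and the last $l_1$ terms of $T_l$. By stationarity and symmetry, $U'=\Gamma(T')$ and $U''=\Gamma(-T'')$ have the same law. Hence $\langle\mathbf EU',\mathbf EU''\rangle\ge0$.

Moreover, $\|U'\|^2\le\pi\sum_g\lambda_g|T_g'|$. By (a) and Minkowski's inequality,

$$(\mathbf E\|U'\|^4)^{1/2}\le2\pi l_1B\Lambda.$$

It follows from (5.1) and Lemma 5.2 in the Appendix that

$$\mathbf EH(T'+T'')=2F(l_1)-2\,\mathbf E\langle U',U''\rangle\le2F(l_1)+C\sqrt{\bar\alpha_{l_0}}\,lB\Lambda\le lW\big(\kappa_v+C2^{-av/4}\big).$$

For the middle $l_0$ terms, $F(l_0)\le3\cdot2^{-v/2}\kappa_vlW$. Subadditivity of $\sqrt H$ and Minkowski's inequality now give

$$\sqrt{\kappa_{v+1}}\le\sqrt{\kappa_v}\,\big(1+C2^{-av/4}+2\cdot2^{-v/4}\big).$$

The product of these factors converges, which proves (5.2).

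*Conclusion.* We have $\lambda|z|\le\lambda^2+C\lambda^2h(z/\lambda)$. Apply this with $\lambda=\lambda_g$ and $z=T_{N,g}$, take expectations and sum over $g$. This gives $2\Lambda^2\le\Lambda^2+CF(N)$. By (5.2),

$$\Lambda^2\le CN(V+B\Lambda\sqrt u),$$

and so $\Lambda^2\le C(NV+N^2B^2u)$. □

**5.2 Proof of Theorem 4.1.** We first describe $\rho_n$ in a form used in all the remaining proofs. Put $\vartheta=\nu/(1+\nu)$. For $n$ large, let $m_n$ be the largest integer $m\ge1$ with $\bar\alpha_m\ge(m/n)^\vartheta$, and set $\varepsilon_n=(m_n/n)^\vartheta$.

By monotonicity, the minimum in (1.2) is at least $\varepsilon_n$. Taking $m=2m_n$ shows that it is at most $4\varepsilon_n$. Using also $\bar\alpha_m\le Cm^{-a}$, we get, with $\eta=a/(a+\vartheta)$,

$$\varepsilon_n\le\rho_n\le n^{-2s/(2s+d)}+4\varepsilon_n,\qquad\bar\alpha_{2m_n}\le2\varepsilon_n,\qquad m_n/n\le Cn^{-\eta}.\tag{5.3}$$

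*The hypercube.* Partition $[0,1]^d$ into $D=D_j$ dyadic cubes $I_1,\dots,I_D$. Choose $\psi_i\in\Psi_{j+j_*}$ supported in the interior of $I_i$, and put

$$f_\omega=\delta D^{-1/2}\sum_{i=1}^D\omega_i\psi_i,\qquad\omega\in\{-1,1\}^D.$$

Then $\|f_\omega\|_\infty\le C\delta$, and the Besov norm of $f_\omega$ is at most $C\delta D^{s/d}$. Thus A3 and the Besov constraint hold when $\delta D^{s/d}$ is small enough.

Suppose that the laws of the sample are within total variation distance $1/2$ whenever two sign vectors differ in one coordinate. Apply $(x-b)^2+(x+b)^2\ge2b^2$ with $x=\langle\hat f,\psi_i\rangle$ and $b=\delta D^{-1/2}$, and integrate against the minimum of the two laws. Averaging over $\omega$ and summing over $i$ gives Assouad's bound

$$\max_\omega\mathbf R(\hat f,f_\omega)\ge\delta^2/2.\tag{5.4}$$

*The first term of $\rho_n$.* Take i.i.d. observations with independent $\mathcal N(0,\sigma^2)$ noise, $D\asymp n^{d/(2s+d)}$ and $\delta^2=cD/n$. The Kullback–Leibler divergence between neighbours is $2c/\sigma^2$. For small $c$, Pinsker's inequality and (5.4) give a lower bound of order $n^{-2s/(2s+d)}$.

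*The burst process.* It remains to obtain a lower bound of order $\varepsilon_n$. Put $m=m_n$ and $c_0=\min(1/4,(L-1)/k)$. Choose $D=D_j$, $u$ and $\delta$ by

$$2^{-d}(n/m)^{1/(1+\nu)}<D\le(n/m)^{1/(1+\nu)},\qquad u=c_0\frac{mD}n,\qquad\delta=c_1\sqrt u,$$

where $c_1>0$ is a small constant. Then

$$c\varepsilon_n\le u\le\varepsilon_n/4\le\bar\alpha_m/4,\qquad uD^\nu\le c_0.\tag{5.5}$$

Since $\nu\ge2s/d$, we have $\delta D^{s/d}\le c_1$, as required.

Let $(\zeta_t,\iota_t,U_t,\chi_t)_{t\in\mathbb Z}$ be i.i.d. with independent components. Here $\zeta_t$ is Bernoulli with parameter $u/m$, $\iota_t$ is uniform on $\{1,\dots,D\}$, $U_t$ is uniform on $[0,1]^d$, and $\chi_t$ is standard normal. Put

$$A_t=\max_{t-m<v\le t}\zeta_v,\qquad q=\mathbf P(A_t=1)=1-(1-u/m)^m\in[u/2,u].$$

If $A_t=0$, set $X_t=U_t$. If $A_t=1$, let $v(t)$ be the last $v\le t$ with $\zeta_v=1$, and let $X_t$ be the image of $U_t$ under the natural affine map from $[0,1]^d$ onto $I_{\iota_{v(t)}}$. Finally, set

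$$Y_t=\frac{A_t}q\,f_\omega(X_t)+\Big(\sigma^2-\frac{1-q}q\,f_\omega^2(X_t)\Big)^{1/2}\chi_t.$$

The square root is well defined for small $c_1$, and it does not depend on $\omega$. The process is strictly stationary.

*Verification of (1.1) and A1.* Given $(\zeta_v)_v$, the variable $X_t$ is uniform. Hence $X_t$ is uniform and independent of $A_t$. It follows that $\mathbf E(Y_t\mid X_t)=f_\omega(X_t)$ and that the conditional variance equals $\sigma^2$.

*Verification of A4($k$).* Condition on $(\zeta_v)_v$. Among the $k$ times, group those with $A_t=1$ by the value of $v(t)$, and treat the others as singletons. Design points in different groups are independent, and a group of size $l$ has density at most $D^{l-1}$.

The conditional joint density is therefore at most $D^{k-1}$. It equals $1$ if all $k$ values of $A_t$ vanish. By (5.5), the joint density is at most $1+kuD^{k-1}\le L$.

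*Verification of the mixing condition.* Clearly $\beta_l=0$ for $l\ge m$. Rebuild $(Y_t,X_t)_{t\ge1}$ after replacing every $\zeta_v$, $v\le0$, by $0$. The new sequence is independent of the past, and it equals the original with probability at least $1-u$. Thus $\beta_l\le2u\le\bar\alpha_m\le\bar\alpha_l$ for $1\le l\le m$.

*Distance between neighbours.* Consider the event that no $v\in\{2-m,\dots,n\}$ has $\zeta_v=1$ and $\iota_v=i$. Its probability is at least $1-2nu/(mD)\ge1/2$. On this event, changing $\omega_i$ leaves the whole sample unchanged. Hence (5.4) applies and gives the lower bound $c_1^2u/2\ge c\varepsilon_n$. Together with (5.3), this proves the theorem. □

**5.3 Proof of Theorem 4.2.** For a deterministic $g$ with $\|g\|_2=1$, write

$$b(g)=\mathbf E\Big|\frac1N\sum_{t=1}^NY_tg(X_t)-\theta(g)\Big|,\qquad e(g)=\hat\theta(g)-\theta(g).$$

Put

$$w_j(m,u)=1+m\min\big(1,\ u^{-1/(k-1)}/D_j\big),$$

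where the minimum is read as $1$ if $k=1$.

**Proposition 5.1.** *Let the law belong to $\mathcal P_k$, and let $m\ge1$ and $u\ge\bar\alpha_m$.*

- **(i)** *If $\|g\|_2=1$, then $b(g)^2\le C(m/n+u)$.*
- **(ii)** *For every $j\ge\tau$ and every $G\subset\Phi_j\cup\Psi_j$,*
$$\sum_{g\in G}b(g)^2\le C\Big(\frac{|G|\,w_j(m,u)}n+u\Big).$$

**Proof of Proposition 5.1.** We apply Theorem 5.1 to $Z_{t,g}=Y_tg(X_t)$. Since $\mathbf E(Y_1^2\mid X_1)\le K^2+\sigma^2$, condition (a) holds with $B\le C$. In case (ii) this uses the bounded overlap in (3.1).

Condition (b) holds with $E_t=\emptyset$, $R_g=|\sum_{t\le l}Z_{t,g}|$ and $V=Cm|G|$. This proves (i). It also proves (ii) when the minimum in $w_j$ equals $1$.

Otherwise $k\ge2$. Fix $l\le16m$ and set

$$\mu_g=\#\{t\in\{1,\dots,l\}:X_t\in Q_g\},\qquad\bar\mu=k+\big\lceil C_1mu^{-1/(k-1)}/D_j\big\rceil.$$

Let $E_t$ be the event that $X_t\in Q_g$ and $\mu_g>\bar\mu$ for some $g\in G$. For such a $g$, at least $\binom{\bar\mu}{k-1}$ sets of $k-1$ other times have all their design points in $Q_g$. By Markov's inequality, A4($k$) and (3.1),

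$$\mathbf P(E_t)\le\binom{\bar\mu}{k-1}^{-1}(16m)^{k-1}L\sum_{g\in G}|Q_g|^k\le C\Big(\frac m{\bar\mu D_j}\Big)^{k-1}\le u,$$

provided $C_1$ is large enough.

Take $R_g=|\sum_{t\le l}Z_{t,g}|\,\mathbf 1_{\{\mu_g\le\bar\mu\}}$. The first inequality in (b) then holds by the definition of $E_t$. When $\mu_g\le\bar\mu$, the sum has at most $\bar\mu$ nonzero terms, so $R_g^2\le\bar\mu\sum_{t\le l}Z_{t,g}^2$. Thus (b) holds with $V=C\bar\mu|G|\le Cw_j(m,u)|G|$. □

**Lemma 5.1.** *Let the law belong to $\mathcal P_k$, and suppose that $\ln n\ge K$ and $\|g\|_2=1$. Put $r_n=\bar\alpha_N(\ln n)^2$. Then, for $z>0$,*

$$\mathbf Ee(g)^2\le C\big(b(g)^2+r_n\|g\|_1^2\big),\qquad\mathbf E\big(e(g)^2-z^2\big)_+\le C\Big(\frac{b(g)^5}{z^3}+r_n\|g\|_1^2\Big).$$

**Proof of Lemma 5.1.** Since $|\theta(g)|\le K\|g\|_1$, the projection cannot increase the error, and $|e(g)|\le2\|g\|_1\ln n$. If $|e(g)|>x$, five of the nine averages are at distance more than $x$ from $\theta(g)$. Markov's inequality and four applications of A2 give

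$$\mathbf P(|e(g)|>x)\le\binom95\big((b(g)/x)^5+4\bar\alpha_N\big).$$

Multiply by $2x$ and integrate up to $2\|g\|_1\ln n$, starting from $b(g)$ for the first bound and from $z$ for the second. □

We now prove the theorem. For $n$ large, its level $J$ belongs to $\mathcal J$. Put $m=2m_n$ and $u=2\rho_n$, so that $u\ge\bar\alpha_m$.

Since $\rho_n\ge n^{-2s/(2s+d)}$, we have $D_J/n\le C\rho_n$. By (5.3), $m/n\le2\rho_n^{1+1/\nu}$. The definition of $\nu$ then gives

$$\frac{D_Jw_J(m,u)}n\le\frac{D_J}n+C\,\frac mn\,\rho_n^{-1/\nu}\le C\rho_n.\tag{5.6}$$

By (2.1) and (5.3), we also have

$$r_n\le C(\ln n)^2n^{-a\eta}\rho_n.\tag{5.7}$$

*Bound for the scaling coefficients.* By (3.1), $\sum_{g\in\Phi_j\cup\Psi_j}\|g\|_1^2\le C$ for each $j$. Proposition 5.1, Lemma 5.1, (5.6) and (5.7) yield

$$\sum_{g\in\Phi_J}\mathbf Ee(g)^2\le C\rho_n.\tag{5.8}$$

*Decomposition at level $j$.* For $J\le j\le2J$, let $G_j$ consist of the $S_j$ elements of $\Psi_j$ with the largest $|\theta(g)|$. For $j>2J$, put $G_j=\hat G_j=\emptyset$.

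Match the elements $g\in G_j\setminus\hat G_j$ bijectively with the elements $g'\in\hat G_j\setminus G_j$. Since $|\hat\theta(g)|\le|\hat\theta(g')|$, we have

$$|\theta(g)|\le|\theta(g')|+|e(g')|+|e(g)|.$$

The squared error of $\hat f_J$ on $\Psi_j$ is therefore at most $3P_j+4P_j'$, where

$$P_j=\sum_{g\in\Psi_j\setminus G_j}\theta(g)^2,\qquad P_j'=\sum_{g\in G_j\cup\hat G_j}e(g)^2.$$

Below we write $x=D_j/D_J$.

*Bound for $P_j$.* If $p\ge2$, Hölder's inequality gives $P_j\le CD_J^{-2s/d}x^{-2s/d}$.

If $p<2$, each coefficient outside $G_j$ is bounded by $(|G_j|+1)^{-1/p}$ times the $\ell_p$ norm of the level. Since $|G_j|+1\ge D_J/x$ for all $j\ge J$,

$$P_j\le M^2(D_J/x)^{1-2/p}(D_Jx)^{-2s/d-1+2/p}=M^2D_J^{-2s/d}\,x^{-(2s/d+2-4/p)}.$$

Here $2s/d+2-4/p>0$, because $s>d/p$ and $p\ge1$. In both cases,

$$\sum_{j\ge J}P_j\le CD_J^{-2s/d}\le C\rho_n.\tag{5.9}$$

*Bound for $P_j'$.* We lengthen the window with $j$ to make the errors summable over the levels. Put

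$$a'=\min(a,1),\qquad m'=\lceil mx^{1/10}\rceil,\qquad u'=C_0ux^{-a'/10}.$$

Then $u'\ge\bar\alpha_{m'}$ by (2.1), and $w_j(m',u')\le2x^{1/10}w_J(m,u)$. By Proposition 5.1 and (5.6), for a large enough constant $C_2$ and every $G\subset\Psi_j$,

$$\sum_{g\in G}b(g)^2\le\tfrac12|G|y^2+Cu',\qquad\text{where }y^2=C_2x^{1/10}\rho_n/D_J.$$

Apply this to $G^*=\{g\in\Psi_j:b(g)>y\}$. The first term on the right can be absorbed on the left, so $\sum_{g\in G^*}b(g)^2\le Cu'$.

With $z=yx^{2/5}$, we have

$$P_j'\le\sum_{g\in G^*}e(g)^2+2S_jz^2+\sum_{g\in\Psi_j\setminus G^*}\big(e(g)^2-z^2\big)_+.$$

Since $S_j=D_J/x$, Lemma 5.1 gives

$$\mathbf EP_j'\le C\Big(u'+\frac{D_J}xz^2+D_Jx\frac{y^5}{z^3}+r_n\Big)\le C\big(\rho_nx^{-a'/10}+r_n\big).$$

There are $O(\ln n)$ levels between $J$ and $2J$, so (5.7) implies $\sum_j\mathbf EP_j'\le C\rho_n$. Together with (5.8) and (5.9), this proves the theorem. □

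**5.4 Proof of Theorem 4.3.** Let $J$ be the level of Theorem 4.2. Write $\tilde e(g)=\tilde\theta(g)-\theta(g)$, and let $\Xi$ be the maximum of $|\tilde e(g_{J',J''})|$ over $J',J''\in\mathcal J$. Since $\tilde\theta(-g)=-\tilde\theta(g)$,

$$\|\hat f^*-\hat f_J\|_2\le\Delta_{\hat J}+\Delta_J\le2\Delta_J\le2\|\hat f_J-f\|_2+2\Xi.$$

As $|\mathcal J|\le C\ln n$, it suffices to prove, for each $g=g_{J',J''}$, that

$$\mathbf E\tilde e(g)^2\le C\rho_n/(\ln n)^2.\tag{5.10}$$

Note that $g$ depends only on the first nine blocks, and that $|\tilde e(g)|\le2\ln n$.

**(i)** Making the first nine blocks independent of the last nine changes the left side of (5.10) by at most $4(\ln n)^2\beta_N\le4r_n$. After this change we condition on $g$. Proposition 5.1(i) and Lemma 5.1 give, for every $m'\ge1$,

$$\mathbf E\tilde e(g)^2\le C(m'/n+\bar\alpha_{m'}+r_n).$$

Choose $m'=\lceil2m_n(\ln n)^{2/a}\rceil$. By (2.1) and (5.3),

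$$\bar\alpha_{m'}\le C\rho_n/(\ln n)^2,\qquad m'/n\le C(\ln n)^{2/a}n^{-\eta(1-\vartheta)}\rho_n.$$

These bounds and (5.7) prove (5.10).

**(ii)** All the candidate estimators lie in the span of one family $\Phi_{j'}$ with $D_{j'}\le2^dn^2$. By (3.1), every $g_0$ in the unit ball of this span satisfies $\|g_0\|_\infty\le Cn$. For $v=10,\dots,18$, define the linear form

$$\ell_v(g_0)=\frac1N\sum_{t\in\mathcal B_v}Y_t\mathbf 1_{\{|Y_t|\le n\}}g_0(X_t)-\theta(g_0).$$

Outside an event of probability at most $C/n$, no observation is truncated, and then $|\tilde e(g)|\le\max_v|\ell_v(g)|$.

First let $g_0$ be deterministic. Then $|\mathbf E\ell_v(g_0)|\le C/n$. The summands are bounded by $Cn^2$ and have bounded second moments. By Lemma 5.2, their covariance at lag $l$ is at most $C\min(1,n^4l^{-a})$ in absolute value. Hence

$$\mathbf E\ell_v(g_0)^2\le Cn^{4/a-1}.\tag{5.11}$$

For the random $g=\sum_{\phi\in\Phi_{j'}}c_\phi\phi$, expand

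$$\ell_v(g)^2=\sum_{\phi,\phi'}c_\phi c_{\phi'}\,\ell_v(\phi)\ell_v(\phi').$$

There are at most $Cn^4$ terms, with $|c_\phi c_{\phi'}|\le1$ and $|\ell_v(\phi)\ell_v(\phi')|\le Cn^4$. By Lemma 5.2, replacing $g$ by an independent copy changes the expectation by at most $Cn^8\bar\alpha_N$. With (5.11), this gives

$$\mathbf E\tilde e(g)^2\le C\big(n^{4/a-1}+n^{8-a}+(\ln n)^2/n\big).$$

The assumption on $a$ implies $a\ge9$ and $1-4/a>2s/(2s+d)$. Hence (5.10) holds. □

**Appendix.** We used the following covariance inequalities. The first is classical (see [17, Chapter 1]). The second is a case of the Hilbert space version of Davydov's inequality [7], due to Dehling and Philipp [9].

**Lemma 5.2.** *Let $\alpha$ be the strong mixing coefficient between the σ-algebras generated by $U$ and $U'$.*

- *If $U$ and $U'$ are real and bounded, then $|\mathrm{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$.*
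- *If they take values in a real separable Hilbert space and have finite fourth moments, then, with an absolute constant $C$,*
$$\big|\mathbf E\langle U,U'\rangle-\langle\mathbf EU,\mathbf EU'\rangle\big|\le C\sqrt\alpha\,\big(\mathbf E\|U\|^4\,\mathbf E\|U'\|^4\big)^{1/4}.$$
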